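# How Block Ownership Sets the Convergence Rate of Multi-Task and Multi-Modal Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task and multi-modal federated learning (FL), each client trains only some blocks of the server model. The existing guarantee for component-wise FedAvg, due to Lee et al., worsens with the number of blocks. We determine how much of this cost is unavoidable. First, we improve every term of that guarantee, remove its explicit dependence on the number of blocks, and show that the resulting noise coefficient is tight for FedAvg. Second, we give a method with a separate momentum for each client-block pair. It needs no heterogeneity assumption, and its noise coefficient $\Lambda$ is given by an explicit concave program. Third, we prove a lower bound against all randomized algorithms. For every ownership pattern and all dataset sizes, the leading term of the minimax squared gradient norm is $\sqrt{\Lambda L\Delta\sigma^2/(\tau T)}$, up to a factor $O(\log^2 K)$. Here $K$ clients run $T$ rounds of $\tau$ steps, $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the variance. On some patterns, FedAvg needs $\Omega(\sqrt K)$ times more samples than our method.

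## 1 Introduction

FL trains a model on data that remain with the clients [1]. When clients have different modalities and tasks, they use different encoders, experts and decoders. The server model then splits into blocks, and each block is averaged over the clients that own it.

Lee et al. [2] analyzed this procedure to motivate their personalization method TAP. Suppose there are $R+1$ blocks, and block $r$ has $K_r$ owners and gradient heterogeneity $\zeta_r^2$. Write $\Sigma_k=\sum_{t<T}\eta_t^k$. For learning rates $\eta_t\le 1/(48L\tau)$, their main theorem bounds the weighted average of $\mathbb E\|\nabla f\|^2$ by

$$
\frac{8\Delta}{\Sigma_1}+16L\tau(C_K\sigma^2+3\tau Z)\frac{\Sigma_2}{\Sigma_1}+16\tau^3L^2(R\sigma^2+Z)\frac{\Sigma_3}{\Sigma_1},\tag{1}
$$

where $C_K=\sum_r1/K_r$ and $Z=\sum_r\zeta_r^2$. They read the growth of (1) with $R$ as a cost of serving many modality-task pairs.

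**Challenges:** An upper bound cannot show that such a cost exists. Cutting a block into pieces increases $R$ and $C_K$, although the problem and the iterates stay the same. Even a tight analysis of FedAvg would leave open whether another method does better. Blocks also interact through the client losses, so they cannot be studied one at a time. We therefore ask: *Given which client owns which block, how fast can any algorithm train the server model?*

### 1.1 Contributions

We answer this question in three block-weighted gradient norms, one of which is the Euclidean norm of (1).

- For the algorithm of [2], we improve all three terms of (1), in a stronger norm and for larger learning rates. The coefficient $C_K$ becomes a number $V_1\le\min\{1,C_K\}$, which no admissible schedule improves (Theorem 3.4).
- We give a momentum method whose coefficient is $\Lambda_1\le V_1$. The ratio $V_1/\Lambda_1$ can be of order $\sqrt K$ (Theorem 4.1).
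- Our main result is that the leading term of this method is minimax optimal on **every** ownership pattern, up to $O(\log^2K)$ (Theorem 5.1).

## 2 Related Work

**Submodel Averaging:** Ding et al. [3] view owner-wise averaging as diagonal preconditioning, and we take our norm with $\alpha=1$ from them. Their bound assumes bounded gradients and has noise coefficient $1/\min_rK_r$. Our $V_1$ is never larger, and can be smaller by a factor of order $K$. Models with one shared block and private blocks are analyzed in [4, 5]. We know of no earlier lower bound for a general ownership pattern.

**Local Updates and Momentum:** The upper bound in Theorem 3.4 adapts the usual client-drift argument [6, 7]. Sharp algorithm-specific results for a fully shared model appear in [8, 9, 10]. A common momentum is known to remove heterogeneity assumptions [11]. Closest in spirit to our method, Dorn et al. [12] give each client its own data window to track drifting convex losses. Their rate also contains the $3/2$ power of the client weights, and their lower bound also groups clients by dyadic memory length. In our problem the losses are fixed and nonconvex, gradients go stale through the algorithm's own movement, and memory depends on the block as well.

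**Lower Bounds:** We build on the chains, random embeddings and soft projections of Carmon et al. [13], the Bernoulli oracle of Arjevani et al. [14], and the odd-even splitting of Arjevani and Shamir [15]. Distributed nonconvex lower bounds for a fully shared model include [16] and, with unequal variances, [17]. Our instance is a network of chains coupled along the ownership pattern.

## 3 Setup and Convergence Analysis

### 3.1 FL with Block Ownership

The trainable vector $W$ consists of blocks $W_{[0]},\dots,W_{[R]}$. Client $i\in\{1,\dots,K\}$ owns a nonempty set $\mathcal B_i$ of blocks, and its loss $g_i$ depends only on these. With data shares $\pi_i=|\mathcal D_i|/|\mathcal D|>0$, the objective is

$$f=\sum_i\pi_ig_i,\qquad f(W_0)-\inf f\le\Delta .$$

Block $r$ has a nonempty owner set $S_r$, of size $K_r$ and weight $\mu_r=\sum_{i\in S_r}\pi_i$. We call $(\mathcal B_i,\pi_i)_{i\le K}$ the *pattern*, and write $\nabla_r$ for the gradient in block $r$.

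In round $t$ of *component-wise FedAvg*, every client takes $\tau$ stochastic gradient steps of size $\eta_t$ from $W_t$. The server then averages block $r$ with weights $\pi_i/\mu_r$. For equal data shares these are the weights $1/K_r$ analyzed in [2].

For $\alpha\in\{0,1,2\}$, define

$$w_r=\mu_r^{-\alpha},\qquad \|v\|_{(\alpha)}^2=\sum_rw_r\|v_{[r]}\|^2 .$$

These norms increase with $\alpha$. The statement of (1) uses $\alpha=0$, and [3] uses $\alpha=1$. The case $\alpha=2$ measures the owner averages $\nabla_rf/\mu_r$. The proof in [2] identifies these averages with $\nabla_rf$, which in general requires $\mu_r=1$. Treating all three norms covers both readings.

### 3.2 Convergence Analysis of the Server Model

**Assumption 3.1.** Each $\nabla g_i$ is $L$-Lipschitz.

**Assumption 3.2.** A query by client $i$ uses fresh independent randomness. It returns an unbiased estimate of $\nabla g_i$, supported on $\mathcal B_i$, with mean squared error at most $\sigma^2$.

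**Assumption 3.3.** For all $r$ and $W$, $\ \sum_{i\in S_r}\frac{\pi_i}{\mu_r}\|\nabla_rg_i(W)-\nabla_rf(W)/\mu_r\|^2\le\zeta_r^2$.

A mean minimizes the mean squared deviation. So for equal shares, either reading of the heterogeneity assumption of [2] implies Assumption 3.3. Put

$$V_\alpha=\sum_i\pi_i^2\max_{r\in\mathcal B_i}w_r,\qquad \bar Z=\sum_r\mu_r\zeta_r^2\le Z .$$

**Theorem 3.4.** *Run component-wise FedAvg with a deterministic schedule $0<\eta_t\le1/(4L\tau)$, and let $\mathcal G=\Sigma_1^{-1}\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(W_t)\|_{(1)}^2$. Under Assumptions 3.1–3.3,*

$$
\mathcal G\le\frac{3\Delta}{\tau\Sigma_1}+3LV_1\sigma^2\frac{\Sigma_2}{\Sigma_1}+6L^2(\tau\sigma^2+\tau^2\bar Z)\frac{\Sigma_3}{\Sigma_1}.\tag{2}
$$

*Conversely, for every pattern and every such schedule, there is an instance with all $\zeta_r=0$ on which*

$$\mathcal G\ge\frac1{16}\min\Big\{L\Delta,\sqrt{\frac{V_1L\Delta\sigma^2}{\tau T}}\Big\}.\tag{3}$$

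For equal shares,

$$V_1=\frac1K\sum_i\max_{r\in\mathcal B_i}\frac1{K_r}\le\min\Big\{\frac1{\min_rK_r},\frac{R+1}K\Big\}\le\min\{1,C_K\}.$$

Thus (2) gains at least a factor $\tau$ in each term of (1). It also removes the factor $R$, and it removes heterogeneity from the $\Sigma_2$ term. A tuned constant learning rate gives

$$\mathcal G=O\Big(\frac{L\Delta}T+\sqrt{\frac{V_1L\Delta\sigma^2}{\tau T}}+\Big(\frac{L\Delta}T\Big)^{2/3}\Big(\bar Z+\frac{\sigma^2}\tau\Big)^{1/3}\Big),$$

whose leading term matches (3). The proof is in Appendix A.2.

## 4 Client-Block Momentum

### 4.1 Choosing the Memory Lengths

Averaging old gradients reduces noise but introduces lag. A client that contributes much noise and little curvature should therefore keep a long memory. The following program balances these effects across all blocks. For a probability vector $p$ on the blocks, let

$$
H_i(p)=\Big(\sum_{r\in\mathcal B_i}w_r^3p_r\Big)^{1/2}\Big(\sum_{r\in\mathcal B_i}w_rp_r\Big)^{1/2},\qquad
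\Lambda_\alpha=\Big(\max_p\sum_i\pi_i^{3/2}\sqrt{H_i(p)}\Big)^2.\tag{4}
$$

The maximized function is concave and depends only on the pattern and $\alpha$. Fix a maximizer $p^*$, and set

$$\rho_i=\sqrt{\frac{\pi_i}{\Lambda_\alpha H_i(p^*)}},\qquad \kappa_\alpha=\max_rw_r\mu_r .$$

Lemma A.2 shows that $H_i(p^*)>0$. Lemma A.1 shows that $V_\alpha^2\le\Lambda_\alpha\le\kappa_\alpha V_\alpha$. Since $\kappa_1=1$, we have $\Lambda_1\le V_1$.

### 4.2 The Method and Its Guarantee

Given a step size $\gamma$, define

$$\beta_{i,r}=\Big(1+\frac{\rho_iw_r}{4L\gamma}\Big)^{-1}.$$

Client $i$ initializes $m_{i,-1}$ as the mean of $\tau T$ stochastic gradients at $W_0$. In round $t=0,\dots,T-1$, it computes the mean $\hat g_{i,t}$ of $\tau$ stochastic gradients at $W_t$. The client and server updates are

$$
m_{i,t,[r]}=(1-\beta_{i,r})m_{i,t-1,[r]}+\beta_{i,r}\hat g_{i,t,[r]},\qquad
W_{t+1,[r]}=W_{t,[r]}-\gamma w_r\sum_{i\in S_r}\pi_im_{i,t,[r]}.\tag{5}
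$$

Including initialization, the method fits in $2T$ rounds. Each client stores one extra vector, and its messages have the same size as in FedAvg.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, take*

$$\gamma=\min\Big\{\frac1{2L\kappa_\alpha},\sqrt{\frac{\Delta\tau}{4L\Lambda_\alpha\sigma^2T}}\Big\}.$$

*Then the iterates of (5) satisfy*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_{(\alpha)}^2\le\frac{4\kappa_\alpha L\Delta}T+8\sqrt{\frac{\Lambda_\alpha L\Delta\sigma^2}{\tau T}}+\frac{2V_\alpha\sigma^2}{\tau T}.
$$

Because $V_\alpha^2\le\Lambda_\alpha$, the second term dominates the third once $\tau T\ge\sigma^2/(L\Delta)$. The proof is in Appendix A.3.

## 5 Optimality

### 5.1 Setup

Consider any randomized algorithm with $T$ rounds. In each round every client makes $\tau$ adaptive queries, and all information is shared at the end of the round. The algorithm may output any point $\widehat W$.

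For a fixed pattern, let $\mathcal E_\alpha$ be the infimum over algorithms of the worst-case value of $\mathbb E\|\nabla f(\widehat W)\|_{(\alpha)}^2$. The worst case ranges over all block dimensions and all instances with gap at most $\Delta$ that satisfy Assumptions 3.1 and 3.2. Put

$$\kappa'_\alpha=\max_rw_r\Big(\mu_r-\max_{i\in S_r}\pi_i\Big).$$

### 5.2 Results

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for every pattern, every $\alpha\in\{0,1,2\}$ and all $L,\Delta,\sigma>0$. If $T\ge2$ and $\tau T\ge C\sigma^2/(L\Delta)$, then*

$$
c\Big(\frac{\kappa'_\alpha L\Delta}T+\frac1{\log^2(2K)}\sqrt{\frac{\Lambda_\alpha L\Delta\sigma^2}{\tau T}}\Big)\le\mathcal E_\alpha\le C\Big(\frac{\kappa_\alpha L\Delta}T+\sqrt{\frac{\Lambda_\alpha L\Delta\sigma^2}{\tau T}}\Big).
$$

*The hard instances also satisfy Assumption 3.3, with $\zeta_r^2/(L\Delta)$ bounded in terms of the pattern alone.*

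The proof is in Appendix A.4. For equal shares, $\kappa'_\alpha\ge\kappa_\alpha/2$ whenever a block attaining $\kappa_\alpha$ has at least two owners. For $\alpha\in\{0,1\}$ this holds as soon as any block is shared, and then both terms match.

**Dependence on the Pattern:** The table evaluates the three noise coefficients for equal shares. In the *hub* pattern there are $k^2$ blocks. A set of $k-1$ clients owns all of them, and each block has one further owner who owns nothing else. Thus $K=k^2+k-1$. In each row, the uniform $p$ maximizes (4) by symmetry and concavity.

| Pattern | $C_K$ in (1) | FedAvg: $V_1$ | Ours: $\Lambda_1$ |
|---|---|---|---|
| Everyone owns every block | $(R+1)/K$ | $1/K$ | $1/K$ |
| Equal disjoint groups, one block each | $(R+1)^2/K$ | $(R+1)/K$ | $(R+1)/K$ |
| Hub | $k$ | $1/k$ | $(2-1/k)^2/K$ |

The first row shows that the number of blocks alone costs nothing. The second shows that separating the clients has a cost in this norm for every algorithm. In the third, (3) shows that FedAvg needs $\Omega(\sqrt K)$ times more samples than (5) to reach a small error.

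**A Shared Backbone:** Suppose some block is owned by everyone, as the shared layers in [2] are. Since $H_i\le1$ for $\alpha=0$, putting $p$ on that block gives $\Lambda_0=(\sum_i\pi_i^{3/2})^2$. So in the Euclidean norm of (1), the other blocks do not affect the leading term, up to the logarithmic factor. This coefficient can be much smaller than the usual $\sum_i\pi_i^2$. If $\pi_1=K^{-1/3}$ and the other shares are equal, the two are of order $K^{-1}$ and $K^{-2/3}$.

## 6 Conclusion and Future Work

We sharpened the guarantee for component-wise FedAvg and showed that its noise coefficient can be polynomially suboptimal. The optimal coefficient is given by the program (4), up to logarithms in the number of clients.

The factor $\log^2K$ remains open, as does the $1/T$ term when $\kappa'_\alpha\ll\kappa_\alpha$. Our lower bound does not exclude faster methods when the $\zeta_r$ are very small. All results assume full participation, and we have not tested (5) empirically.

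## References

[1] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] S. Lee, W. Fang, D.-J. Han, S. Hosseinalipour, C. G. Brinton. TAP: Two-stage adaptive personalization of multi-task and multi-modal foundation models in federated learning. arXiv:2509.26524.

[3] Y. Ding et al. Federated submodel optimization for hot and cold data features. NeurIPS, 2022.

[4] K. Pillutla et al. Federated learning with partial model personalization. ICML, 2022.

[5] Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409.

[6] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[7] A. Koloskova et al. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[8] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.

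[9] K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[10] Z. Tovmasyan et al. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.

[11] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.

[12] Y. Dorn et al. Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[14] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[16] K. K. Patel et al. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

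[17] H. Chen, K. Wei, L. Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789.

[18] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

## Appendix A: Analysis

We drop the subscript $\alpha$ from $\Lambda,V,\kappa,\kappa'$ where it is clear. The letters $c,C$ and the notation $O(\cdot)$ denote absolute constants, and $\ell=\log(2K)$.

### A.1 Lemmas

**Lemma A.1.**

(a) *$f(W+u)\le f(W)+\langle\nabla f(W),u\rangle+\frac L2\sum_r\mu_r\|u_{[r]}\|^2$.*

(b) *If each $u_i$ is supported on $\mathcal B_i$, then $\|\sum_i\pi_iu_i\|_{(1)}^2\le\sum_i\pi_i\|u_i\|^2$.*

(c) *$V^2\le\Lambda\le\kappa V$.*

**Lemma A.2.** *All $H_i(p^*)$ are positive, and $\sum_i\pi_i^2/\rho_i=\Lambda$. For all probability vectors $p,q$,*

$$\sum_i\pi_i\rho_i\Big(\sum_{r\in\mathcal B_i}w_r^3p_r\Big)^{1/2}\Big(\sum_{r\in\mathcal B_i}w_rq_r\Big)^{1/2}\le2 .$$

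The next lemma selects the clients and blocks that carry the hard instance.

**Lemma A.3.** *There are a nonempty client set $U$, blocks $a(i),b(i)\in\mathcal B_i$ for $i\in U$, and scales $\xi_r\ge0$ with the following properties. Define*

$$e_i=\pi_i\xi_{a(i)}\xi_{b(i)},\quad M_a=\sum_{i\in U:\,a(i)=a}e_i,\quad M=\sum_aM_a,\quad Y=\max_a\sum_{i\in U:\,a(i)=a}\xi_{b(i)}^2 .$$

*Then:*

(a) *$\sum_r\xi_r^2/w_r=1$, and $0<\xi_{a(i)}\le\xi_{b(i)}$ for $i\in U$.*

(b) *$M_a\le8\mu_a\xi_a^2$ for every $a$.*

(c) *$M\le Y$ and $M^3/Y\ge c\Lambda/\ell^4$.*

The last lemma, a coordinate-wise form of the embedding in [13], prevents an algorithm from guessing coordinates.

**Lemma A.4.** *Consider a base instance on the given pattern, started at $0$, with $O(1)$-smooth losses $h_i$ and objective $F=\sum_i\pi_ih_i$. Suppose that for some finite $B$ and every coordinate $k$,*

$$|\partial_kh_i(z)|\le C|z_k|+B,\qquad z_k\,\partial_kF(z)\ge0\ \text{ whenever }|z_k|\ge B .\tag{6}$$

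*Fix $\varepsilon,G>0$ and the query budget. There is a random instance on the same pattern, with objective $\tilde F$ and a map $v\mapsto z(v)$, whose answer at $v$ is computed from one base answer at $z(v)$. It has these properties.*

(a) *Its losses are $O(1)$-smooth. Its gap, variance and heterogeneity are at most those of the base instance.*

(b) *$\|\nabla\tilde F(v)\|_{(\alpha)}\ge\min\{G,\frac12\|\nabla F(z(v))\|_{(\alpha)}\}$ for all $v$.*

(c) *For any algorithm, the following holds with probability at least $3/4$. Every query or output $v$ has $|z_k(v)|\le\varepsilon$ for each $k$ at which all base answers behind the information available to it are zero.*

#### A.1.1 Proof of Lemma A.1

For (a), apply smoothness to each $g_i$ on its own blocks and sum with weights $\pi_i$. Part (b) is Jensen's inequality in each block.

For (c), let $r(i)$ maximize $w_r$ over $\mathcal B_i$. The choice $p_r=\sum_{i:r(i)=r}\pi_i$ gives $H_i(p)\ge w_{r(i)}^2\pi_i$, so $\sqrt\Lambda\ge V$. For any $p$ we have $H_i(p)\le w_{r(i)}\sum_{r\in\mathcal B_i}w_rp_r$. By Cauchy–Schwarz,

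$$\Big(\sum_i\pi_i^{3/2}\sqrt{H_i(p)}\Big)^2\le V\sum_i\pi_i\sum_{r\in\mathcal B_i}w_rp_r=V\sum_r\mu_rw_rp_r\le\kappa V.\qquad\square$$

#### A.1.2 Proof of Lemma A.2

Each $H_i$ is concave. So for any probability vector $p$ and $t\in[0,1]$,

$$\sum_i\pi_i^{3/2}\sqrt{(1-t)H_i(p^*)+tH_i(p)}\le\sqrt\Lambda,$$

with equality at $t=0$. If some $H_i(p^*)$ were zero, a uniform $p$ would gain order $\sqrt t$ in that term and lose at most order $t$ in the others. This is impossible for small $t$.

Differentiating at $t=0$ now gives $\sum_i\pi_i^{3/2}H_i(p)/\sqrt{H_i(p^*)}\le\sqrt\Lambda$, that is, $\sum_i\pi_i\rho_iH_i(p)\le1$. The product of square roots in the lemma is at most $2H_i((p+q)/2)$, which proves the inequality. The identity follows by substituting $\rho_i$. $\square$

#### A.1.3 Proof of Lemma A.3

**Replacing sums by maxima.** Let

$$\Psi(p)=\sum_i\pi_i^{3/2}\Big(\max_{r\in\mathcal B_i}w_r^3p_r\Big)^{1/4}\Big(\max_{r\in\mathcal B_i}w_rp_r\Big)^{1/4},$$

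and let $\Gamma$ be its maximum over probability vectors. We first show that $\Gamma^2\ge c\Lambda/\ell$.

The objective in (4) depends on $2K$ linear forms in $p$. By Carathéodory's theorem, it has a maximizer $p$ with at most $k=2K+1$ nonzero entries. As in precision sampling [18], take independent uniform $u_r\in(0,1)$ and put $p'_r=p_r\min\{1/u_r,2k\}$. Then $\mathbb E\sum_rp'_r=1+\log(2k)$.

Consider one of the linear forms, $A=\sum_rt_rp_r>0$. Its terms of size at least $A/(2k)$ sum to at least $A/2$. For each such term, $\Pr(t_rp'_r\ge A)=t_rp_r/A$. Hence

$$\Pr\big(\max_rt_rp'_r\ge A\big)\ge1-e^{-1/2}>1/3 .$$

Harris's inequality states that decreasing events of independent variables are nonnegatively correlated. So the two events for a given client hold together with probability at least $1/9$. Since $\Psi$ is homogeneous of degree $1/2$,

$$\sqrt\Lambda/9\le\mathbb E\Psi(p')\le\Gamma\sqrt{1+\log(2k)} .$$

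**Choosing the blocks.** From now on let $p$ maximize $\Psi$, and set $\xi_r=\sqrt{w_rp_r}$. Let $a(i)$ maximize $w_r\xi_r$ and let $b(i)$ maximize $\xi_r$, both over $\mathcal B_i$. When $\alpha=0$, take $a(i)=b(i)$. We write $a,b$ when $i$ is clear.

Client $i$ contributes $c_i=\pi_i^{3/2}(w_a\xi_a\xi_b)^{1/2}$ to $\Gamma$. If $c_i>0$, then $0<\xi_a\le\xi_b$ and $w_a\ge w_b$. For each $\alpha\in\{0,1,2\}$ it follows that

$$\mu_a\le\mu_b,\qquad w_a\mu_a\ge w_b\mu_b.\tag{7}$$

With the indices frozen, $c_i$ is proportional to $p_a^{1/4}p_b^{1/4}$. If one entry $p_r$ is multiplied by $e^t$, the frozen sum is at most $\Gamma(1+(e^t-1)p_r)^{1/2}$, with equality at $t=0$. Equating derivatives gives

$$\sum_{i:a(i)=r}c_i+\sum_{i:b(i)=r}c_i=2\Gamma p_r.\tag{8}$$

**Discarding clients.** Discard the clients with $c_i<\Gamma/(4K)$. They contribute at most $\Gamma/4$. For the others put $\theta_i=c_i/e_i$, so that

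$$\theta_i^2=\frac{\pi_iw_a}{\xi_a\xi_b},\qquad \xi_b^2=\frac{c_i}{p_a\theta_i^3}.\tag{9}$$

Next discard those with $\theta_i<\Gamma/(4w_b\mu_b)$. Since $e_i\le\pi_iw_bp_b$, each of them has $c_i\le\Gamma\pi_ip_b/(4\mu_b)$. They too contribute at most $\Gamma/4$ in total.

By (7), each remaining client has $e_i\le4c_iw_a\mu_a/\Gamma$. Together with (8), this gives (b) for any set $U$ of remaining clients.

**Selecting one scale.** We claim that the remaining $\theta_i$ lie within a factor $(2K)^{O(1)}$ of each other. Evaluating $\Psi$ at a point mass gives, for every $r$,

$$\Gamma\ge w_r\sum_{i\in S_r}\pi_i^{3/2}\ge\mu_r^{3/2-\alpha}/\sqrt K .$$

So a remaining client has $\theta_i^2\ge\mu_b/(16K)$. By (8), it also has $p_a,p_b\ge1/(8K)$. Then (7) and (9) give

$$\theta_i^2\le8K\pi_i(\mu_b/\mu_a)^{\alpha/2}\le8K\mu_b .$$

Moreover,

$$\frac\Gamma{4K}\le c_i\le\mu_a^{3(2-\alpha)/4}\mu_b^{-\alpha/4}\le\mu_b^{3/2-\alpha}\le\Gamma\sqrt K .$$

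As $|3/2-\alpha|\ge1/2$, the numbers $\mu_{b(i)}$ lie within a factor $(2K)^{O(1)}$ of each other. This proves the claim.

Hence for some $\theta$, the set $U$ of remaining clients with $\theta_i\in[\theta,2\theta)$ has $\sum_Uc_i\ge c\Gamma/\ell$. Then $M\ge c\Gamma/(2\theta\ell)$, while (8) and (9) give $Y\le2\Gamma/\theta^3$. Therefore $M^3/Y\ge c\Gamma^2/\ell^3\ge c\Lambda/\ell^4$. Finally, $M\le\max_{i\in U}\xi_{b(i)}^2\le Y$. $\square$

#### A.1.4 Proof of Lemma A.4

Fix a smooth $\phi$ with $\phi(0)=0$ and $0\le\phi'\le1$, such that $\phi'=1$ on $(-\infty,2]$ and $\phi'=0$ on $[3,\infty)$. For a large radius $\varrho\ge2B$, define $\Pi(v)=\varrho\,\phi(\|v\|/\varrho)\,v/\|v\|$ on $\mathbb R^D$. This map is the identity for $\|v\|\le2\varrho$. It is $1$-Lipschitz, is bounded by $3\varrho$, and has second derivative $O(1/\varrho)$.

Replace each coordinate $k$ by a vector $v_k\in\mathbb R^D$ in the same block. Draw independent uniform unit vectors $u_k$, and set

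$$z_k(v)=\langle u_k,\Pi(v_k)\rangle,\qquad \tilde h_i(v)=h_i(z(v))+\frac12\sum_{k\text{ owned by }i}(\|v_k\|-\varrho)_+^2 .$$

The oracle applies the chain rule to a base answer and adds the exact gradient of the penalty.

(a) The Jacobian of $z$ is a contraction, and the penalty on a block is common to its owners. So variance and heterogeneity do not increase. Also $\tilde F(0)=F(0)$ and $\tilde F\ge\inf F$. By (6), the curvature of $\Pi$ adds only $O((3C\varrho+B)/\varrho)=O(1)$ to the smoothness.

(b) Let coordinate $k$ lie in block $r$. If $\|v_k\|\le\varrho$, then $\|\nabla_{v_k}\tilde F\|=|\partial_kF|$.

If $\varrho<\|v_k\|\le2\varrho$, then $\nabla_{v_k}\tilde F=(\partial_kF)u_k+tv_k$ with $t\ge0$. When $|z_k|\ge B$, the two summands have nonnegative inner product by (6). When $|z_k|<B$, the component of $u_k$ orthogonal to $v_k$ has norm at least $1/2$. In both cases $\|\nabla_{v_k}\tilde F\|\ge|\partial_kF|/2$.

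If $\|v_k\|>2\varrho$, then (6) shows that the radial derivative is at least $\mu_r\varrho-(C+1)B$. This exceeds $G$ for large $\varrho$, and $w_r\ge1$.

(c) Fix $k$ and condition on all randomness except $u_k$. Consider a modified run in which entry $k$ of every base answer is set to zero. In this run, $u_k$ enters only through inner products with at most $Q=K\tau T+1$ adaptively chosen vectors, each of norm at most $3\varrho$.

Apply Gram–Schmidt to these vectors. By rotation invariance, the successive coefficients of $u_k$ are distributed as its first coordinates. So its projection on their span has expected squared norm at most $Q/D$. By Markov's inequality, all the inner products have magnitude at most $\varepsilon$, except with probability $9\varrho^2Q/(D\varepsilon^2)$.

Now take a query or output of the true run whose available base answers all vanish at $k$. By induction over those answers, it is the same in both runs. A union bound over $k$, with $D$ large, finishes the proof. $\square$

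### A.2 Proof of Theorem 3.4

**Upper bound.** Condition on $W_t$. Put $\gamma=\tau\eta_t\le1/(4L)$ and $G=\|\nabla f(W_t)\|_{(1)}^2$. Let $W_i^s$ be the local iterates, with unowned blocks kept as in $W_t$, and define

$$v=\frac1\tau\sum_{s<\tau}\sum_i\pi_i\nabla g_i(W_i^s),\qquad D=\max_{s<\tau}\sum_i\pi_i\mathbb E\|W_i^s-W_t\|^2 .$$

Block $r$ moves by $-\gamma(v+\nu)_{[r]}/\mu_r$, where $\nu$ is the corresponding average of the gradient errors. These errors are orthogonal martingale differences. The variance bound applies to all blocks of a client together, so $\mathbb E\nu=0$ and $\mathbb E\|\nu\|_{(1)}^2\le V_1\sigma^2/\tau$.

Lemma A.1(a), polarization and $\|v+\nu\|^2\le2\|v\|^2+2\|\nu\|^2$ give

$$
\mathbb Ef(W_{t+1})\le f(W_t)-\frac\gamma2G+\frac\gamma2\mathbb E\|v-\nabla f(W_t)\|_{(1)}^2-\Big(\frac\gamma2-L\gamma^2\Big)\mathbb E\|v\|_{(1)}^2+\frac{L\gamma^2V_1\sigma^2}\tau .
$$

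The term in $\|v\|_{(1)}^2$ is nonpositive. By Lemma A.1(b), $\mathbb E\|v-\nabla f(W_t)\|_{(1)}^2\le L^2D$.

Assumption 3.3 gives $\sum_i\pi_i\|\nabla g_i(W_t)\|^2\le G+\bar Z$. Split each local stochastic gradient into $\nabla g_i(W_t)$, the change in the gradient, and the error. This yields

$$D\le3\gamma^2(G+\bar Z)+3\gamma^2L^2D+3\gamma^2\sigma^2/\tau ,$$

so $D\le4\gamma^2(G+\bar Z+\sigma^2/\tau)$. Therefore

$$\mathbb Ef(W_{t+1})\le f(W_t)-\frac{3\gamma}8G+\frac{L\gamma^2V_1\sigma^2}\tau+2L^2\gamma^3\Big(\bar Z+\frac{\sigma^2}\tau\Big).$$

Taking expectations and summing over $t$ proves (2).

**Lower bound.** Put $\epsilon_t=2L\tau\eta_t\le1/2$, $E=\sum_t\epsilon_t$, $\bar\epsilon=E/T$ and $\lambda=L/(2\max\{E,1\})$. Give each block $r$ a coordinate $u_r$, and give block $0$ an extra coordinate $y$. Start at zero, with

$$g_i=\frac L2\sum_{r\in\mathcal B_i}u_r^2+\mathbf 1_{\{0\in\mathcal B_i\}}\frac\lambda2(y-y^*)^2,\qquad \frac{\mu_0\lambda(y^*)^2}2=\Delta .$$

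Client $i$ adds symmetric noise $\pm\sigma$ in the coordinate $u_r$ of one owned block with the smallest $\mu_r$. All $\zeta_r$ vanish.

In every round, the coordinate $y$ contributes at least $2\lambda\Delta(1-\lambda E/L)\ge\lambda\Delta$ to $\|\nabla f\|_{(1)}^2$. This proves (3) if $E\le8$.

Suppose $E>8$. The other coordinates contribute $s_t=L^2\sum_r\mu_r\mathbb Eu_{t,r}^2$. With $A=V_1\sigma^2/(8\tau)$,

$$s_{t+1}=(1-L\eta_t)^{2\tau}s_t+L^2\eta_t^2V_1\sigma^2\sum_{k<\tau}(1-L\eta_t)^{2k}\ge(1-\epsilon_t)s_t+A\epsilon_t^2 .$$

Define $s'_0=0$ and $s'_{t+1}=(1-\epsilon_t)s'_t+A\epsilon_t\min\{\epsilon_t,\bar\epsilon\}$. By induction, $s'_t\le\min\{s_t,A\bar\epsilon\}$. Rounds with $\epsilon_t\ge\bar\epsilon/2$ carry at least half of $E$, so

$$\sum_t\epsilon_ts'_t=A\sum_t\epsilon_t\min\{\epsilon_t,\bar\epsilon\}-s'_T\ge A\bar\epsilon\,(E/4-1)\ge A\bar\epsilon E/8 .$$

Hence $\mathcal G\ge\frac{L\Delta}{2E}+\frac{V_1\sigma^2E}{64\tau T}$, and the AM–GM inequality gives (3). $\square$

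### A.3 Proof of Theorem 4.1

Let $m_t=\sum_i\pi_im_{i,t}$ and $Q=\sum_{t<T}\|m_t\|_{(\alpha)}^2$. Lemma A.1(a), polarization and $L\kappa\gamma\le1/2$ give, on every sample path,

$$\sum_{t<T}\|\nabla f(W_t)\|_{(\alpha)}^2\le\frac{2\Delta}\gamma-\frac Q2+\sum_{t<T}\|m_t-\nabla f(W_t)\|_{(\alpha)}^2.\tag{10}$$

Let $\nu_{i,t}$ be the error of $\hat g_{i,t}$, and let $\nu_{i,-1}$ be the error of the initialization. Put $d_{i,t}=\nabla g_i(W_t)-\nabla g_i(W_{t-1})$. In block $r$, with $\beta=\beta_{i,r}$, unrolling (5) gives

$$m_{i,t}-\nabla g_i(W_t)=\Big[(1-\beta)^{t+1}\nu_{i,-1}+\sum_{s=0}^t\beta(1-\beta)^{t-s}\nu_{i,s}\Big]-\sum_{s=1}^t(1-\beta)^{t-s+1}d_{i,s}.$$

Summing with weights $\pi_i$, we write $m_t-\nabla f(W_t)=\mathcal N_t-\mathcal L_t$, a noise part and a lag part.

**Noise.** The errors are orthogonal across clients and rounds. Also $\sum_{k\ge0}\beta^2(1-\beta)^{2k}\le\beta$ and $w_r\beta_{i,r}\le4L\gamma/\rho_i$. By Lemma A.2,

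$$\sum_{t<T}\mathbb E\|\mathcal N_t\|_{(\alpha)}^2\le\frac{V\sigma^2}\tau+\frac{T\sigma^2}\tau\sum_i\pi_i^2\frac{4L\gamma}{\rho_i}=\frac{\sigma^2}\tau(V+4L\gamma\Lambda T).$$

**Lag.** We show that $J:=(\sum_t\|\mathcal L_t\|_{(\alpha)}^2)^{1/2}\le\sqrt Q/2$ on every path. We may assume $J,Q>0$. Let $p_r$ and $q_r$ be the fractions of $J^2$ and $Q$ that come from block $r$. Put $D_{i,r}^2=\sum_{1\le t<T}\|d_{i,t,[r]}\|^2$. Smoothness and (5) give

$$\sum_{r\in\mathcal B_i}D_{i,r}^2\le L^2\gamma^2Q\sum_{r\in\mathcal B_i}w_rq_r .$$

The lag kernel has total mass $(1-\beta_{i,r})/\beta_{i,r}=\rho_iw_r/(4L\gamma)$. The triangle inequality and Young's convolution inequality give

$$
J=\sum_r\sqrt{p_rw_r}\Big(\sum_t\|\mathcal L_{t,[r]}\|^2\Big)^{1/2}\le\frac1{4L\gamma}\sum_i\pi_i\rho_i\sum_{r\in\mathcal B_i}\sqrt{w_r^3p_r}\,D_{i,r}.
$$

By Cauchy–Schwarz in $r$ and Lemma A.2, the right side is at most $\sqrt Q/2$.

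**Conclusion.** Use $\|\mathcal N_t-\mathcal L_t\|^2\le2\|\mathcal N_t\|^2+2\|\mathcal L_t\|^2$ in (10). The lag cancels against $-Q/2$, which leaves

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_{(\alpha)}^2\le\frac{2\Delta}{\gamma T}+\frac{8L\gamma\Lambda\sigma^2}\tau+\frac{2V\sigma^2}{\tau T}.$$

Substituting $\gamma$ proves the theorem. $\square$

### A.4 Proof of Theorem 5.1

For the upper bound, apply Theorem 4.1 with $\lfloor T/2\rfloor$ updates, output a uniformly random iterate, and use $V^2\le\Lambda$. For the lower bound it suffices to prove each term separately. We translate so that $W_0=0$, and put $N=\tau T$.

Besides $\phi$ from A.1.4, we fix the following smooth functions.

- A step $\psi$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$, with $0\le\psi'\le8$.
- A bump $0\le\omega\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.
- Its primitive $\Phi(t)=\int_{-\infty}^t\omega$, which satisfies $0\le\Phi\le4$ and $\Phi(0)\le2$.

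For a scalar function $u$ and $x\in\mathbb R^m$, write $\bar u(x)=\frac1m\sum_lu(\sqrt m\,x_l)$. The value, gradient norm and Hessian norm of $\bar u$ are at most $\sup|u|$, $\sup|u'|$ and $\sup|u''|$, whatever $m$ is.

#### A.4.1 The base instance

Take the data of Lemma A.3. The integers $n,m$ and a number $q>0$ are chosen later. For each level $j=1,\dots,n$, put a vector $x_{a,j}\in\mathbb R^m$ in each block $a\in a(U)$ and a scalar $y_{b,j}$ in each block $b\in b(U)$. These are distinct coordinates even when $a=b$. Unused blocks get a coordinate on which no loss depends. Define

$$X_{a,j,l}=\sqrt m\,x_{a,j,l}/\xi_a,\qquad \chi_{a,j}=\psi\big(\bar\psi(x_{a,j}/\xi_a)\big),\qquad\chi_{a,0}=1 .$$

For $i\in U$, with $a=a(i)$ and $b=b(i)$, let

$$
h_i^0=-\sum_{j=1}^n\Big[\xi_b^2\,\psi\Big(\frac{y_{b,j}}{\xi_b}\Big)\Big(\bar\Phi\Big(\frac{x_{a,j}}{\xi_b}\Big)-\Phi(0)\Big)+\xi_a\xi_b\,\phi\Big(\frac{y_{b,j}}{\xi_b}\Big)-\xi_a^2(1-\chi_{a,j-1})\Phi\Big(\frac{y_{b,j}}{\xi_a}\Big)\Big].\tag{11}
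$$

Set $h_i^0=0$ for $i\notin U$. In (11), a large $y_{b,j}$ creates a gradient in $x_{a,j}$, and a large $x_{a,j}$ creates one in $y_{b,j+1}$.

To obtain $h_i$ from $h_i^0$, every owner of a block $a\in a(U)$, whether in $U$ or not, adds the penalty

$$\frac{M_a}{2\mu_am}\sum_{j,l}\Big(|X_{a,j,l}|-\frac1{32}\Big)_+^2 .$$

Let $F=\sum_i\pi_ih_i$.

**Smoothness.** Since $\xi_a\le\xi_b$, each summand in (11) has the form $t\,u(\cdot/\xi)$, where $|t|\le\xi^2$ and $u$ has gradient and Hessian $O(1)$. Each $x_{a,j}$ and $y_{b,j}$ occurs in at most three summands. The penalty has curvature at most $M_a/(\mu_a\xi_a^2)\le8$. So $h_i$ is $O(1)$-smooth, and $\|\nabla h_i^0\|^2\le CnY$.

Condition (6) also holds. For large $|x_{a,j,l}|$, only the penalty contributes to that derivative. The derivative in $y_{b,j}$ is zero for large positive values and negative for large negative values.

**Gap.** We have $F(0)\le2nM$. The first term in the bracket of (11) is at most $\xi_a\xi_b\frac1m\sum_l|X_{a,j,l}|$. Also $|X|-\frac12(|X|-\frac1{32})_+^2\le1$ and $\phi\le3$. Hence $F\ge-4nM$, and the gap is at most $6nM$.

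**Oracle.** Let $q_i=\min\{1,q\,\xi_{b(i)}^2/Y\}$. At each query, client $i\in U$ draws $m$ independent Bernoulli$(q_i)$ coins. Let $j$ be the largest level with $\psi(y_{b,j}/\xi_b)>0$, if there is one. For each $l$, the derivative of the first level-$j$ term of (11) in $x_{a,j,l}$ is multiplied by coin $l$ and divided by $q_i$. Everything else is exact.

This oracle is unbiased. Each affected derivative has magnitude at most $\xi_b/\sqrt m$, so the variance is at most $\xi_b^2(1-q_i)/q_i\le Y/q$.

#### A.4.2 The gradient is large before the last level

We claim that

$$y_{b,n}<\xi_b/2\ \text{ for all }b\in b(U)\quad\Longrightarrow\quad\|\nabla F\|_{(\alpha)}\ge M/60.\tag{12}$$

Let $\epsilon_a^x=\xi_a\|\nabla_{x_a}F\|$ and $\epsilon_b^y=\xi_b\|\nabla_{y_b}F\|$, where the gradients include all levels. By Cauchy–Schwarz and Lemma A.3(a),

$$\sum_a\epsilon_a^x+\sum_b\epsilon_b^y\le\sqrt2\,\|\nabla F\|_{(\alpha)}.\tag{13}$$

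Sums over $i$ below are restricted to $U$.

**Derivatives in $x$.** Put $P_{a,j,l}=-\xi_a\sqrt m\,\partial F/\partial x_{a,j,l}$, so that $\frac1m\sum_l|P_{a,j,l}|\le\epsilon_a^x$. The contribution through $\chi_{a,j}$ is nonnegative. So, with $X=X_{a,j,l}$,

$$P_{a,j,l}\ge\sum_{i:a(i)=a}e_i\,\psi\Big(\frac{y_{b(i),j}}{\xi_{b(i)}}\Big)\,\omega\Big(\frac{\xi_aX}{\xi_{b(i)}}\Big)-M_a\operatorname{sgn}(X)\Big(|X|-\frac1{32}\Big)_+.\tag{14}$$

In particular, $\frac1m\sum_l(-X_{a,j,l})_+\le\frac1{32}+\epsilon_a^x/M_a$.

**Derivatives in $y$.** The last bound, $\Phi(t)-\Phi(0)\ge-(-t)_+$ and $0\le\psi'\le8$ give

$$-\xi_b\frac{\partial F}{\partial y_{b,j}}\ge\sum_{i:b(i)=b}e_i\Big[\phi'\Big(\frac{y_{b,j}}{\xi_b}\Big)-(1-\chi_{a(i),j-1})\,\omega\Big(\frac{y_{b,j}}{\xi_{a(i)}}\Big)\Big]-\delta_b,\tag{15}$$

where

$$\delta_b=8\sum_{i:b(i)=b}e_i\Big(\frac1{32}+\frac{\epsilon^x_{a(i)}}{M_{a(i)}}\Big),\qquad\sum_b\delta_b=\frac M4+8\sum_a\epsilon_a^x .$$

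Every bracket in (15) is nonnegative, because $\omega\ne0$ forces $y_{b,j}\le2\xi_{a(i)}\le2\xi_b$, where $\phi'=1$.

**Peeling.** Form a bipartite multigraph with $x$-nodes $a(U)$ and $y$-nodes $b(U)$. Client $i$ is an edge of weight $e_i$ from $a(i)$ to $b(i)$. Let $\deg$ denote weighted degree in the current graph. As long as possible, delete

- an $x$-node with $\deg a\le M_a/2+2\epsilon_a^x$, or
- a $y$-node with $\deg b\le\epsilon_b^y+\delta_b$.

Suppose some nodes survive. They have positive degree, so both types survive. We show by induction on $j$ that all survivors have $y_{b,j}\ge\xi_b/2$ and $\chi_{a,j}=1$. The induction starts from $\chi_{a,0}=1$.

Suppose a surviving $b$ had $y_{b,j}<\xi_b/2$. Each of its surviving edges has bracket $1$ in (15). This gives $\epsilon_b^y\ge\deg b-\delta_b$, so $b$ could be deleted, a contradiction.

Next take a surviving $a$ and an index $l$ with $X=X_{a,j,l}<1/2$. If $X\ge-1$, the sum in (14) is at least $\deg a$, and the penalty subtracts at most $M_a/2$. If $X<-1$, the penalty alone contributes at least $M_a/2\ge\deg a-M_a/2$. In both cases

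$$P_{a,j,l}\ge\deg a-M_a/2>2\epsilon_a^x .$$

So at most half of the indices $l$ have $X<1/2$, and $\chi_{a,j}=1$. This completes the induction.

At $j=n$ we contradict the hypothesis of (12). So every node is deleted. Counting each edge when its first endpoint is deleted,

$$M\le\frac M2+\frac M4+10\sum_a\epsilon_a^x+\sum_b\epsilon_b^y .$$

The left side of (13) is thus at least $M/40$, which proves (12).

#### A.4.3 No algorithm reaches the last level

Number the parallel query steps $1,\dots,N$. Put $n=\lceil8qN\rceil+1$ and $s=\lfloor1/(8q)\rfloor$.

Say that $(a,l)$ is *hit* in a step if coin $l$ of some client with $a(i)=a$ equals one. In a window of at most $s$ consecutive steps, this happens with probability at most $sq\le1/8$, independently over $l$. Consider the event that in every such window, for every $a$, at most $m/4$ indices are hit. By Hoeffding's inequality, it fails with probability at most $KNe^{-m/32}$. Choose $m$ so that this is at most $1/4$.

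Apply Lemma A.4 with $G=M$ and $\varepsilon=\min_{i\in U}\xi_{a(i)}/(32\sqrt m)$. With probability at least $1/2$, both the coin event and the event of Lemma A.4(c) hold. We work on their intersection.

Call a coordinate *revealed* once some base answer is nonzero there. Unrevealed coordinates have magnitude at most $\varepsilon$ in every query. From (11) we read off two facts.

1. At an unrevealed $y_{b,j+1}$, the answer of a client with $b(i)=b$ is $-\xi_{a(i)}\chi_{a(i),j}$, and all other answers are zero. It is nonzero only if more than $m/4$ coordinates of $x_{a(i),j}$ are already revealed.
2. At an unrevealed $x_{a,j,l}$, only the first level-$j$ term of (11) can contribute. It does so only if $\psi(y_{b(i),j}/\xi_{b(i)})>0$, which requires $y_{b(i),j}$ to be revealed.

Let $t_j$ be the first step that reveals a $y$-coordinate of level $j$. By the two facts, the levels are revealed in order. In steps $t_j+1,\dots,t_{j+1}$, no query has $\psi(y_{b,j'}/\xi_b)>0$ with $j'>j$. So in these steps, $x_{a,j,l}$ can be revealed only when $(a,l)$ is hit.

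The coin event now forces $t_{j+1}-t_j\ge s+1>1/(8q)$. Reaching level $n$ would take more than $(n-1)/(8q)\ge N$ steps. So the output $\hat v$ has $|y_{b,n}|\le\varepsilon$ for all $b$. By (12) and Lemma A.4(b),

$$\Pr\big(\|\nabla\tilde F(\hat v)\|_{(\alpha)}\ge M/120\big)\ge1/2.\tag{16}$$

#### A.4.4 Scaling

Let $C_1$ be an absolute bound on the smoothness of the lifted losses $\tilde h_i$, and let $L'=L/C_1$. Set

$$g_i(W)=L'\lambda^2\,\tilde h_i(W/\lambda),\qquad q=\sqrt{\frac{L'\Delta Y}{60M\sigma^2N}},\qquad (L'\lambda)^2=\frac{q\sigma^2}Y .$$

These losses are $L$-smooth, and the variance is at most $(L'\lambda)^2Y/q=\sigma^2$. Since $M\le Y$, the hypothesis $N\ge C\sigma^2/(L\Delta)$ gives $qN\ge1$. Hence $n\le10qN$, and the gap is at most $60L'\lambda^2qNM=\Delta$.

By (16) and Lemma A.3(c),

$$\mathbb E\|\nabla f(\widehat W)\|_{(\alpha)}^2\ge c(L'\lambda)^2M^2\ge c\sqrt{\frac{M^3}Y\cdot\frac{L\Delta\sigma^2}N}\ge\frac c{\ell^2}\sqrt{\frac{\Lambda L\Delta\sigma^2}N}.$$

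The expectation includes the random embedding, so some fixed embedding attains the bound. The penalties are common to the owners of each block, so Assumption 3.3 holds with $\zeta_r^2\le C(L'\lambda)^2nY\le CL\Delta\,Y/M$.

#### A.4.5 The communication term

Assume $\kappa'>0$, and let block $r$ attain it. Put $\nu=\frac12(\mu_r-\max_{i\in S_r}\pi_i)$. Adding owners one at a time to the lighter of two groups splits $S_r$ into groups of weight at least $\nu$ each.

Put $n=T+1$ scalars $y_j$ in block $r$. With the convention $\psi(y_0)=1$, let

$$F_j=-\phi(y_j)+(1-\psi(y_{j-1}))\Phi(y_j).$$

Each client in the first group holds the sum of the odd $F_j$, and each in the second holds the sum of the even ones. Each sum is multiplied by $\nu$ divided by the weight of the group. All other losses are zero, and gradients are exact.

The losses are $O(1)$-smooth, $F=\nu\sum_jF_j$ has gap at most $5n\nu$, and (6) holds. If $y_n<1/2$, then the first $j$ with $y_j<1/2$ has $-\partial_jF\ge\nu$.

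Apply Lemma A.4 with $\varepsilon=1/4$ and $G=\nu\sqrt{w_r}$. On the event in (c), a client can reveal $y_j$ only if it holds $F_j$ and, when $j>1$, has already seen $y_{j-1}$ revealed. No client holds two consecutive terms. So each round reveals at most one new coordinate, and $y_n$ is never revealed.

Scale as in A.4.4, now with $L'\lambda^2=\Delta/(5n\nu)$. The expected squared gradient norm is at least

$$c\,w_r\nu^2(L'\lambda)^2\ge c\,\kappa'L\Delta/T .$$

Here Assumption 3.3 holds with $\zeta_r^2\le Cn(L'\lambda)^2\le CL\Delta/\nu$. This completes the proof. $\square$
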